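\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the robustness of policy iteration for continuous-time stochastic $H_\infty$ control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we give a short proof of the two robustness theorems of Sun and Jia for the double-loop policy iteration of stochastic $H_\infty$ control. First, we prove one elementary lemma, by evaluating a dissipation inequality at a slightly enlarged input. Then, we apply it to each loop. For small errors, each step contracts the value error in the semidefinite order, up to a term quadratic in the error. For the inner loop, this holds from any stabilizing gain, provided that the inner Riccati equation has a stabilizing solution; the positive definite state weight assumed by Sun and Jia is a special case. For the outer loop, it holds uniformly on their sublevel sets, in their setting: the game Riccati equation has a stabilizing solution, the initial control gain satisfies a Riccati inequality, and the inner problem is solved exactly. The proof needs neither a local analysis nor the convergence of the error-free iteration.
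\end{abstract}

\begin{keyword}
Policy iteration \sep stochastic $H_\infty$ control \sep linear-quadratic game \sep input-to-state stability \sep dissipation inequality.
\end{keyword}

\end{frontmatter}

\section{Introduction}

State-feedback $H_\infty$ control can be posed as a zero-sum game between a controller and a disturbance \citep{basar}. For linear systems, the game leads to a game algebraic Riccati equation (GARE) whose quadratic term is indefinite. In 2008, \citet{lanzon} reduced the GARE to a sequence of Riccati equations with a definite quadratic term. \citet{feng} and \citet{dragan} carried this method over to systems with multiplicative noise. If each equation of the sequence is solved by the method of \citet{kleinman}, one obtains a policy iteration (PI) with two loops. The inner loop improves the control gain, and the outer loop improves the disturbance gain.

When PI is run on data, every step contains an error, and the natural requirement is small-disturbance input-to-state stability (ISS). \citet{pang1} proved this property for the linear-quadratic regulator, and \citet{pang2} treated stochastic systems. Their method combines a local contraction with an argument that steers the perturbed iterates into the region of contraction. A second method uses a scalar cost as a Lyapunov function, together with a gradient-dominance type of estimate; see \citet{cui1}, \citet{cui2}, and \citet{cui3,cui4}. More recent error estimates concern the local behavior of discrete-time PI \citep{inexact} and finite-horizon mean-field problems \citep{han}.

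In 2024, \citet{sunjia} established the robustness of both loops for systems with state- and control-dependent noise. Their Theorem 4.6, on the inner loop, follows the first method. It rests on the convergence of exact PI and on five lemmas, two of whose proofs are referred to earlier papers. Their Theorem 4.11, on the outer loop, follows the second method and rests on three further lemmas.

In this article, we derive both theorems from a single estimate. The current value matrix satisfies a dissipation inequality whose error term is a square, and the improved policy makes this square vanish. We enlarge the deviation of that policy from the optimal one by a factor $1+\theta$. The left side of the inequality then grows to first order in $\theta$, while the square grows only to second order. The difference is the contraction. Our contributions are as follows.
\begin{itemize}
\item We prove \citep[Theorem 4.6]{sunjia} as Theorem \ref{thm_in}. Its hypothesis that the inner state weight be positive definite is weakened to the existence of a stabilizing solution of the inner Riccati equation.
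\item We prove \citep[Theorem 4.11]{sunjia} as Theorem \ref{thm_out}, under the standing hypotheses of that paper (Assumption \ref{ass}) and, as there, with the inner problem solved exactly. The error threshold is explicit and uniform on each sublevel set. We also prove that every perturbed inner problem is solvable and that the initial control gain stabilizes it.
\item In both theorems, the one-step estimate is a matrix inequality valid from the first iteration. The same estimate gives the stability of the next policy.
\end{itemize}

The ingredients are classical: completion of squares, dissipation inequalities \citep{willems}, and the small-gain argument \citep{zames}. Bounds for PI in the semidefinite order were obtained by \citet{lee} for the exact discrete-time regulator. That policy improvement preserves a strict $H_\infty$ bound is the implicit regularization of \citet{zhang}. Error terms of second order appear already in \citep{sunjia,inexact}. We are not aware of an earlier use of the scaling argument of Lemma \ref{key} for PI.

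Section 2 describes the problem and the perturbed iteration, and states the standard facts that we use. Section 3 proves the contraction lemma and applies it to the two loops.

Notations: $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices with the semidefinite order. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. For a sequence of matrices, $\|\Delta\|_\infty=\sup_j\|\Delta^{(j)}\|_F$. For a vector $y$, $|y|$ is the Euclidean norm and $|y|_S^2=y^\top Sy$. For a process $\varphi$, we write $\|\varphi\|_T^2=\E\int_0^T|\varphi(s)|^2ds$ and $\|\varphi\|^2=\E\int_0^\infty|\varphi(s)|^2ds$, and we call $\varphi$ square integrable if $\|\varphi\|<\infty$.

\section{Problem formulation and preliminary facts}

Let $W$ be a one-dimensional Brownian motion with its augmented filtration. The system is
\begin{equation}\label{sde}
dX=(AX+B_1u+B_2v)\,ds+(CX+Du)\,dW,\qquad X(0)=x\in\mathbb{R}^n.
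\end{equation}
Inputs are progressively measurable, with $\|u\|_T+\|v\|_T<\infty$ for each finite $T$. A solution $(X,u,v)$ is called a trajectory; trajectories form a vector space. The control $u$ minimizes, and the disturbance $v$ maximizes,
\[
\E\int_0^\infty\left(X^\top QX+u^\top Ru-\gamma^2|v|^2\right)ds,\qquad Q\ge0,\quad R>0,\quad\gamma>0.
\]
A pair $(K,L)$ is a \emph{stabilizer} if the feedback $u=KX$, $v=LX$ gives $\E|X(s)|^2\to0$ for every $x$. The gains $K$ and $L$ are denoted by $L_u$ and $L_v$ in \citep{sunjia}.

For $P\in\mathbb{S}^n$, put $R_P=R+D^\top PD$ and
\[
M(P)=\begin{bmatrix}Q+A^\top P+PA+C^\top PC&PB_1+C^\top PD&PB_2\\ B_1^\top P+D^\top PC&R_P&0\\ B_2^\top P&0&-\gamma^2I\end{bmatrix},\qquad
h_P(x,u,v)=\begin{bmatrix}x\\u\\v\end{bmatrix}^\top M(P)\begin{bmatrix}x\\u\\v\end{bmatrix}.
\]
The blocks are indexed by $x,u,v$. Define $\sL(P)=\gamma^{-2}B_2^\top P$ and, when $R_P>0$, $\sK(P)=-R_P^{-1}(B_1^\top P+D^\top PC)$. Completing the square in each input gives
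\begin{align}
h_P(x,u,v)&=h_P(x,\sK(P)x,v)+|u-\sK(P)x|_{R_P}^2,\label{sq_u}\\
h_P(x,u,v)&=h_P(x,u,\sL(P)x)-\gamma^2|v-\sL(P)x|^2.\label{sq_v}
\end{align}

Along any trajectory, It\^o's formula gives, for $P,P'\in\mathbb{S}^n$,
\[
x^\top(P-P')x=\E\left[X(T)^\top(P-P')X(T)\right]+\E\int_0^T(h_{P'}-h_P)(X,u,v)\,ds.
\]
We use this identity in two forms:
\begin{align}
x^\top(P-P')x&\ge\E\int_0^T(h_{P'}-h_P)\,ds&&\text{if }P\ge P'\text{ and }T<\infty,\label{ito_T}\\
x^\top(P-P')x&=\E\int_0^\infty(h_{P'}-h_P)\,ds&&\text{if }X,u,v\text{ are square integrable}.\label{ito_inf}
\end{align}
For the second, let $T\to\infty$ along a sequence on which $\E|X(T)|^2\to0$.

\begin{definition}\label{def}
For a stabilizer $(K,L)$, the value matrix $P_{K,L}$ is the solution of the Lyapunov equation $h_P(x,Kx,Lx)\equiv0$. For a disturbance gain $L$, we say that $P_L$ exists if some $P=P_L\in\mathbb{S}^n$ satisfies
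\[
R_P>0,\qquad h_P(x,\sK(P)x,Lx)\equiv0,\qquad(\sK(P),L)\text{ is a stabilizer}.
\]
In that case we put $K_L=\sK(P_L)$.
\end{definition}

Thus $P_L$ is the stabilizing solution of the inner Riccati equation. By \eqref{sq_u},
\begin{equation}\label{h_L}
h_{P_L}(x,u,Lx)=|u-K_Lx|^2_{R_{P_L}}\ge0.
\end{equation}
Hence \eqref{ito_inf}, applied to the closed loop of a stabilizer $(K,L)$, gives
\begin{equation}\label{gap}
x^\top(P_{K,L}-P_L)x=\E\int_0^\infty|(K-K_L)X|^2_{R_{P_L}}ds\ge0.
\end{equation}
In particular, $P_L$ is unique.

We now describe the two perturbed loops of \citep[Algorithm 3]{sunjia}. The \emph{inner loop} starts from a stabilizer $(K^{(0)},L)$ and computes, for $j\ge1$,
\begin{equation}\label{inner}
P^{(j)}=P_{K^{(j-1)},L},\qquad\hat M^{(j)}=M(P^{(j)})+\Delta M^{(j)},\qquad K^{(j)}=-[\hat M^{(j)}]_{uu}^{-1}[\hat M^{(j)}]_{ux},
\end{equation}
where the errors $\Delta M^{(j)}$ are arbitrary symmetric matrices. The \emph{outer loop} starts from $L^{(0)}$ and computes, for $k\ge0$,
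\begin{equation}\label{outer}
L^{(k+1)}=\sL(P_{L^{(k)}})+\Delta L^{(k+1)}.
\end{equation}
The following assumption is needed for the outer loop only.

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item The GARE $h_P(x,\sK(P)x,\sL(P)x)\equiv0$ has a stabilizing solution $P^*$. That is, $R_{P^*}>0$ and $(K^*,L^*)=(\sK(P^*),\sL(P^*))$ is a stabilizer.
\item The gain $\bar K$ that initializes the inner loops satisfies, for some $\bar P\in\mathbb{S}^n$,
\[
(A+B_1\bar K)^\top\bar P+\bar P(A+B_1\bar K)+(C+D\bar K)^\top\bar P(C+D\bar K)+Q+\bar K^\top R\bar K+\gamma^{-2}\bar PB_2B_2^\top\bar P\le0.
\]
\end{enumerate}
\end{assumption}

Part (b) is the initialization of \citep[Algorithm 3]{sunjia}. By \eqref{sq_v}, it says that
\begin{equation}\label{h_bar}
h_{\bar P}(x,\bar Kx,v)\le0\quad\text{for all }x,v.
\end{equation}

We use three standard facts. None of them concerns PI, and the last two serve only to show that a matrix $P_L$ exists.

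\begin{enumerate}[(F1)]
\item (Stability; see \citep[Lemmas 2.2 and 2.3]{sunyong}.) A pair $(K,L)$ is a stabilizer if and only if its closed-loop state is square integrable for every $x$. In that case $P_{K,L}$ exists and is unique, and there is $g>0$ such that, for all trajectories and all $T$,
\[
\|X\|_T^2\le g\left(|x|^2+\|u-KX\|_T^2+\|v-LX\|_T^2\right).
\]
\item (Definite weights; \citep[Theorem 3.2]{sunyong}, after normalizing the weights.) If some $(K,L)$ is a stabilizer and $Q-\gamma^2L^\top L>0$, then $P_L$ exists.
\item (Stochastic bounded real lemma \citep{hinrichsen,dms}.) Let $dX=(A_0X+B_0p)\,ds+(C_0X+D_0p)\,dW$ be mean-square stable for $p=0$. Suppose that, for some matrix $H$ and some $\rho<1$, we have $\|HX\|^2\le\rho\|p\|^2$ whenever $X(0)=0$ and $p$ is square integrable. Then there are $Z_0\in\mathbb{S}^n$ and a stabilizing feedback $p=G_0X$ such that $N_0=I-D_0^\top Z_0D_0>0$ and
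\[
|p|^2-|Hx|^2-2x^\top Z_0(A_0x+B_0p)-|C_0x+D_0p|_{Z_0}^2=|p-G_0x|_{N_0}^2\quad\text{for all }x,p.
\]
\end{enumerate}

\section{Robustness analysis of PI}

\subsection{A contraction lemma}

In the next lemma, $w$ will be the deviation of the updating player from the optimal feedback, and $z$ will be the deviation of the opponent. The matrix $G$ will describe the exact update, and $E$ its error.

\begin{lemma}\label{key}
Consider a linear system with initial state $x$ and inputs $w,z$ (the input $z$ may be absent), whose state satisfies
\begin{equation}\label{gain}
\|X\|_T^2\le g\left(|x|^2+\|w\|_T^2+\|z\|_T^2\right)\quad\text{for all }x,w,z,T.
\end{equation}
Given $b>0$ and $r\ge0$, set
\begin{equation}\label{const}
\theta=\frac1{4b(1+gr^2)},\qquad\rho=\frac{3+\theta}{3+2\theta}<1.
\end{equation}
Suppose that matrices $Z\ge0$ and $G$, with $\|G\|_2\le r$, satisfy
\begin{equation}\label{diss}
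\|w\|_T^2\le x^\top Zx+\|z\|_T^2+b\|w-GX\|_T^2\quad\text{for all }x,w,z,T.
\end{equation}
If $\eta:=2bg\|E\|_2^2\le\theta/3$, then every trajectory with $w=(G+E)X$ satisfies
\[
\|w\|_T^2\le\rho\left(x^\top Zx+\|z\|_T^2\right)+\eta|x|^2\quad\text{for all }T.
\]
\end{lemma}

\begin{proof}
Fix such a trajectory, and let $Y$ be the state produced by the inputs $(w,0)$ from the initial state $0$. By linearity, $X+\theta Y$ is the state produced by $((1+\theta)w,z)$ from $x$. Apply \eqref{diss} to this new trajectory:
\[
(1+\theta)^2\|w\|_T^2\le x^\top Zx+\|z\|_T^2+b\,\|\theta(w-GY)+EX\|_T^2.
\]
By \eqref{gain}, $\|w-GY\|_T^2\le2(1+gr^2)\|w\|_T^2$. Hence the last term is at most
\[
2b\theta^2\|w-GY\|_T^2+2b\|EX\|_T^2\le\theta\|w\|_T^2+\eta\left(|x|^2+\|w\|_T^2+\|z\|_T^2\right).
\]
Since $(1+\theta)^2\ge1+2\theta$, we obtain
\[
(1+\theta-\eta)\|w\|_T^2\le x^\top Zx+(1+\eta)\|z\|_T^2+\eta|x|^2.
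\]
Divide by $1+\theta-\eta$ and use $\eta\le\theta/3$.
\end{proof}

\subsection{Robustness of the inner loop}

\begin{theorem}\label{thm_in}
Let $(K^{(0)},L)$ be a stabilizer, and suppose that $P_L$ exists; by (F2), this holds if $Q-\gamma^2L^\top L>0$. There are $\rho\in(0,1)$ and $c,\delta_1,M_0>0$, depending only on the problem data and $(K^{(0)},L)$, such that $\|\Delta M\|_\infty<\delta_1$ implies the following for the inner loop \eqref{inner}.
\begin{enumerate}[(i)]
\item For all $j\ge1$, the matrix $[\hat M^{(j)}]_{uu}$ is invertible, $(K^{(j)},L)$ is a stabilizer, $\|P^{(j)}\|_F<M_0$, and
\begin{equation}\label{step_in}
0\le P^{(j+1)}-P_L\le\rho\,(P^{(j)}-P_L)+c\|\Delta M^{(j)}\|_F^2\,I.
\end{equation}
\item For any $\epsilon>0$, if also $\|\Delta M\|_\infty^2<(1-\rho)\epsilon/(c\sqrt n)$, then $\limsup_{j\to\infty}\|P^{(j)}-P_L\|_F<\epsilon$.
\item If $\Delta M^{(j)}\to0$, then $P^{(j)}\to P_L$.
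\end{enumerate}
\end{theorem}

\begin{proof}
Put $S=R_{P_L}^{1/2}$. We consider only trajectories with $v=LX$, and take $w=S(u-K_LX)$ as their input. By (F1), \eqref{gain} holds for some $g$, with $z$ absent.

Let $a=1+\|P^{(1)}-P_L\|_2$. By \eqref{gap}, $P^{(1)}$ lies in the compact set $\mathcal C=\{P:0\le P-P_L\le aI\}$. Choose $b$ and $r$ such that
\[
S^2\le R_P\le bS^2,\qquad\|S(\sK(P)-K_L)\|_2\le r\qquad\text{for all }P\in\mathcal C.
\]
Let $d=\lambda_{\min}(S^2)/2$. For $P\in\mathcal C$ and $\|\Delta\|_F\le d$, we have $[M(P)+\Delta]_{uu}\ge dI$. The gain $\hat K=-[M(P)+\Delta]_{uu}^{-1}[M(P)+\Delta]_{ux}$ is therefore a smooth function of $(P,\Delta)$ on this compact convex set. It equals $\sK(P)$ at $\Delta=0$, so $\|S(\hat K-\sK(P))\|_2\le\ell\|\Delta\|_F$ for some $\ell>0$. Take $\theta,\rho$ from \eqref{const}, put $c=2bg\ell^2$, and choose $\delta_1\in(0,d]$ with $c\delta_1^2\le\min\{\theta/3,(1-\rho)a\}$.

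Suppose that $(K^{(j-1)},L)$ is a stabilizer and $P=P^{(j)}\in\mathcal C$. Put $Z=P-P_L$ and $G=S(\sK(P)-K_L)$. By \eqref{sq_u}, $h_P(x,\sK(P)x,Lx)\le h_P(x,K^{(j-1)}x,Lx)=0$. Hence \eqref{sq_u} and \eqref{h_L} give
\[
h_P(x,u,Lx)\le|u-\sK(P)x|_{R_P}^2\le b|w-Gx|^2,\qquad h_{P_L}(x,u,Lx)=|w|^2.
\]
Thus \eqref{ito_T}, for the pair $P\ge P_L$, yields \eqref{diss}. Apply Lemma \ref{key} with $E=S(K^{(j)}-\sK(P))$. Along the closed loop $u=K^{(j)}X$ we get
\[
\|w\|_T^2\le\rho\,x^\top Zx+c\|\Delta M^{(j)}\|_F^2|x|^2\quad\text{for all }T.
\]
By \eqref{gain}, $X$ is square integrable, so $(K^{(j)},L)$ is a stabilizer. By \eqref{gap}, the left side tends to $x^\top(P^{(j+1)}-P_L)x$ as $T\to\infty$. This proves \eqref{step_in}, and the choice of $\delta_1$ gives $P^{(j+1)}\in\mathcal C$. Since $\mathcal C$ is bounded, (i) follows by induction.

Taking spectral norms and upper limits in \eqref{step_in}, we find
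\[
\limsup_{j\to\infty}\|P^{(j)}-P_L\|_F\le\frac{c\sqrt n}{1-\rho}\limsup_{j\to\infty}\|\Delta M^{(j)}\|_F^2,
\]
which gives (ii) and (iii).
\end{proof}

\begin{remark}
With $\Delta M=0$, the theorem shows that $P_L$ is the limit of the exact inner loop, which is denoted by $P_u^{(k+1,*)}$ in \citep{sunjia}. Their Theorem 4.6 is thus the case $Q-\gamma^2L^\top L>0$. That condition fails whenever $Q$ is singular, as in their second numerical example.
\end{remark}

\subsection{Robustness of the outer loop}

Let Assumption \ref{ass} hold. We measure the inputs by their deviations from the saddle point,
\[
p=R_{P^*}^{1/2}(u-K^*X),\qquad q=\gamma(v-L^*X).
\]
By \eqref{sq_u}, \eqref{sq_v} and (F1), there is $g>0$ such that, along every trajectory,
\begin{equation}\label{star}
h_{P^*}=|p|^2-|q|^2,\qquad\|X\|_T^2\le g\left(|x|^2+\|p\|_T^2+\|q\|_T^2\right).
\end{equation}
For $\delta>0$, the sublevel set of \citep{sunjia} is
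\[
\mathcal D_\delta=\left\{L:(\bar K,L)\text{ is a stabilizer, }P_L\text{ exists, and }\Tr(P^*-P_L)\le\delta\right\}.
\]
We first determine the signs of two differences.

\begin{lemma}\label{order}
If $(\bar K,L)$ is a stabilizer and $P_L$ exists, then $P_L\le P^*\le\bar P$.
\end{lemma}

\begin{proof}
Fix $x_1,x_2\in\mathbb{R}^n$. Let $(X^*,K^*X^*,L^*X^*)$ be the saddle-point trajectory from $x_1-x_2$. Let $(X_2,u_2,v_2)$ be the trajectory from $x_2$ with
\[
u_2=\bar KX_2,\qquad v_2=LX_2+(L-L^*)X^*.
\]
Their sum $(X_1,u_1,v_1)$ starts from $x_1$ and satisfies $v_1=LX_1$. All three trajectories are square integrable by (F1). The saddle-point trajectory has $p=q=0$, so the other two have the same $p$ and $q$. Applying \eqref{ito_inf} to these two, with \eqref{h_L} and \eqref{h_bar} respectively, we obtain
\[
x_1^\top(P^*-P_L)x_1\ge\|q\|^2-\|p\|^2,\qquad x_2^\top(\bar P-P^*)x_2\ge\|p\|^2-\|q\|^2.
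\]
The sum of the left sides is therefore nonnegative. Take $x_2=0$ for the first claim and $x_1=0$ for the second.
\end{proof}

\begin{theorem}\label{thm_out}
Let Assumption \ref{ass} hold and let $\delta>0$. Take $g$ from \eqref{star}, and $\theta,\rho$ from \eqref{const} with $b=1$ and $r=\gamma^{-1}\|B_2\|_2\,\delta$. Put
\[
c=2g\gamma^2,\qquad f(\delta)=\left(\frac1c\min\left\{\frac\theta3,\frac{(1-\rho)\delta}n\right\}\right)^{1/2}.
\]
If $L^{(0)}\in\mathcal D_\delta$ and $\|\Delta L\|_\infty<f(\delta)$, then the outer loop \eqref{outer} is well defined and stays in $\mathcal D_\delta$. Moreover, for all $k\ge0$,
\begin{equation}\label{step_out}
0\le P^*-P_{L^{(k+1)}}\le\rho\,(P^*-P_{L^{(k)}})+c\|\Delta L^{(k+1)}\|_F^2\,I,
\end{equation}
and the following small-disturbance ISS estimate holds:
\begin{equation}\label{iss}
\|P^*-P_{L^{(k)}}\|_F\le\rho^k\|P^*-P_{L^{(0)}}\|_F+\frac{c\sqrt n}{1-\rho}\|\Delta L\|_\infty^2.
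\end{equation}
\end{theorem}

\begin{proof}
Suppose that $L=L^{(k)}\in\mathcal D_\delta$. Write $\hat L=L^{(k+1)}$, $P=P_L$ and $Z=P^*-P$. By Lemma \ref{order}, $Z\ge0$, so $\|Z\|_2\le\Tr Z\le\delta$. Hence $G=\gamma(\sL(P)-L^*)=-\gamma^{-1}B_2^\top Z$ satisfies $\|G\|_2\le r$.

By \eqref{sq_v} and \eqref{h_L}, $h_P(x,u,\sL(P)x)\ge h_P(x,u,Lx)\ge0$. Using \eqref{sq_v} again, we get
\[
h_P(x,u,v)\ge-\gamma^2|v-\sL(P)x|^2=-|q-Gx|^2.
\]
Thus \eqref{ito_T}, for the pair $P^*\ge P$, yields \eqref{diss} with $(w,z)=(q,p)$ and $b=1$. Apply Lemma \ref{key} with $E=\gamma\,\Delta L^{(k+1)}$. For $v=\hat LX$ and \emph{every} control $u$, we get
\begin{equation}\label{main}
\|q\|_T^2\le\rho\left(x^\top Zx+\|p\|_T^2\right)+c\|\Delta L^{(k+1)}\|_F^2|x|^2\quad\text{for all }T.
\end{equation}
We draw three conclusions from this inequality.

\emph{The matrix $P_{\hat L}$ exists.} For $p=0$, \eqref{main} and \eqref{star} show that $X$ is square integrable, so $(K^*,\hat L)$ is a stabilizer. For $x=0$, \eqref{main} gives $\|q\|^2\le\rho\|p\|^2$. Hence (F3) applies to \eqref{sde} with $v=\hat LX$, input $p$ and output $q=\gamma(\hat L-L^*)X$. By \eqref{star}, the left side of the identity in (F3) is $h_{P^*-Z_0}(x,u,\hat Lx)$. This form is therefore strictly convex in $u$, with minimum $0$ attained at a stabilizing feedback. By Definition \ref{def}, $P_{\hat L}=P^*-Z_0$.

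\emph{The pair $(\bar K,\hat L)$ is a stabilizer.} Take $u=\bar KX$. Since $\bar P\ge P^*$ by Lemma \ref{order}, \eqref{ito_T} and \eqref{h_bar} give
\[
\|p\|_T^2\le x^\top(\bar P-P^*)x+\|q\|_T^2.
\]
As $\rho<1$, this and \eqref{main} bound $\|p\|_T$ and $\|q\|_T$ independently of $T$. By \eqref{star}, $X$ is square integrable.

\emph{The error contracts.} Take $u=K_{\hat L}X$, so that $h_{P_{\hat L}}=0$ along the trajectory. By \eqref{ito_inf} and \eqref{main},
\[
x^\top(P^*-P_{\hat L})x=\|q\|^2-\|p\|^2\le\rho\,x^\top Zx+c\|\Delta L^{(k+1)}\|_F^2|x|^2.
\]
Together with Lemma \ref{order}, this proves \eqref{step_out}.

Taking traces gives $\Tr(P^*-P_{\hat L})\le\rho\delta+ncf(\delta)^2\le\delta$. Hence $\hat L\in\mathcal D_\delta$, and the argument continues by induction. Finally, the Frobenius norm is monotone on positive semidefinite matrices, so iterating \eqref{step_out} gives \eqref{iss}.
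\end{proof}

\begin{remark}
Estimate \eqref{iss} is the conclusion of \citep[Theorem 4.11]{sunjia}, with the class $\mathcal{KL}$ function $\beta_1(y,k)=\rho^ky$ and the class $\mathcal K$ function $\kappa_1(y)=c\sqrt n\,y^2/(1-\rho)$. The threshold there is also a positive function of $\delta$, defined through non-explicit constants, and we do not compare the sizes of the two thresholds.

In \citep{sunjia}, $P_{L^{(k)}}$ is denoted by $\hat P_v^{(k+1)}$, and we have measured the initial error at the first matrix that the loop computes. For the initialization $L^{(0)}=0$, one may instead count from $\hat P_v^{(0)}=0$. Then $P_{L^{(0)}}$ is the value of a nonnegative cost, so $0\le P^*-P_{L^{(0)}}\le P^*-\hat P_v^{(0)}$. The estimate holds in this indexing with $\beta_1(y,k)=\rho^{k-1}y$.
\end{remark}

\end{document}
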